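\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Pro}[1]{\mathbb{P}\left[{#1}\right]}

\title{Optimality of Dimension Exchange for\\ Randomized Load Balancing with I.I.D.\ Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible tokens on $n$ nodes are balanced along a predetermined sequence of matchings, and odd sums are rounded at random. We ask which network and which sequence work best when the initial loads are independent and identically distributed. For every input distribution with finite mean, dimension exchange on the hypercube is exactly optimal in the convex order: after $t\le\log_2 n$ matchings, no other sequence gives any node a smaller expected convex cost. For a fixed distribution with a finite exponential moment and sufficiently wide support, we then determine the least number of matchings needed to reach a given constant discrepancy, including the leading constant. For each fixed $k\ge1$, discrepancies $2k-1$ and $2k$ take $\Theta((\log n)^{1/k})$ matchings if the mean is not an integer, while discrepancies $2k$ and $2k+1$ take $\Theta((\log n/\log\log n)^{1/k})$ matchings if it is. Dimension exchange attains these bounds, and for $k\ge2$ no sequence beats it by more than one matching. The main ingredient is that randomized rounding preserves directional convexity.
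\end{abstract}

\section{Introduction}

A parallel machine is used well only if its processors hold similar amounts of work. Iterative protocols achieve this without central control: the processors are the nodes of a graph, and neighbors repeatedly even out their loads. Progress is measured by the \emph{discrepancy}, the largest load minus the smallest. Most analyses take the network as given. Here we let a designer choose both the network and the order of the exchanges, and we ask for the best choice when the input is random.

\textbf{Load Balancing Models.}
We use the matching model with unit-size tokens and randomized rounding. In each step, the endpoints of every edge of a matching split their tokens evenly, and a fair coin assigns the last token if the total is odd. A \emph{schedule} is any sequence of matchings that is fixed in advance, so every balancing circuit \cite{RSW98} on every graph is a schedule. \emph{Dimension exchange} is the schedule on the hypercube that cycles through the $\log_2n$ coordinates.

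\textbf{Worst-Case and Average-Case Bounds.}
For worst-case inputs, Sauerwald and Sun \cite{SS12} showed that circuits of bounded period reach constant discrepancy within the spectral time bound for divisible load. Berenbrink et al.\ \cite{B25} recently obtained discrepancy $3$ on all connected graphs. One period of dimension exchange leaves discrepancy $\log_2\log_2n+O(1)$ and two periods leave a constant \cite{MS10}, while discrepancy $2$ can be reached in $O(\log n)$ steps \cite{MS09}. All of these results use $\Omega(\log n)$ matchings.

Cai and Sauerwald \cite{CS17} analyzed balancing circuits with i.i.d.\ initial loads of variance $\sigma^2$. After $t$ steps of dimension exchange, their bound on the discrepancy is $O(2^{-t/2}\sigma(\log n)^{3/2}+\sqrt{\log n})$. The second term accounts for rounding, and a term of the same order is subtracted in their general lower bound. For a fixed distribution, their bounds therefore stop improving after $O(\log\log n)$ steps. Random inputs also appear in \cite{FSV}, which gives an $\Omega(\log\log n)$ lower bound on the discrepancy after one period for loads uniform on $\{0,\dots,n-1\}$, and in \cite{EPP25}, which treats divisible load with randomly ringing edges. We know of no earlier work that optimizes over all schedules in the setting of \cite{CS17}.

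It is convenient to allow negative loads. Throughout, the initial loads are i.i.d.\ with a distribution $D$ over $\Z$ of mean $\mu$, and $x^{(t)}$ is the load vector after $t$ steps.

\begin{defi}
The distribution $D$ is \emph{light-tailed} if it is not a point mass and $\Ex{e^{\kappa|X|}}<\infty$ for $X\sim D$ and some $\kappa>0$.
\end{defi}

This includes the exponentially concentrated distributions of \cite{CS17} and all non-degenerate uniform, binomial, Poisson and geometric distributions.

\textbf{Our Results.}
Define random variables $Z_0\sim D$ and
\begin{equation}\label{eq:Z}
Z_{t+1}:=\left\lfloor\frac{Z_t+Z_t'+B}{2}\right\rfloor,
\end{equation}
where $Z_t'$ is an independent copy of $Z_t$ and $B$ is an independent fair bit. After $t\le\log_2n$ steps of dimension exchange, every load is distributed as $Z_t$. Our first result says that no schedule does better at any node.

\begin{thm}\label{thm:comparison}
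Let $D$ have a finite mean. For every schedule, node $u$, step $t$ and convex function $\varphi:\mathbb{R}\to\mathbb{R}$,
\[
\Ex{\varphi(x_u^{(t)})}\ge\Ex{\varphi(Z_t)}.
\]
Equality holds for dimension exchange if $t\le\log_2n$.
\end{thm}

For divisible load the corresponding statement is easy, because a load is then a weighted average of at most $2^t$ inputs. With tokens there is a competing effect. The two rounding errors on an edge have opposite signs, so a schedule that brings them together again can cancel them. Theorem~\ref{thm:comparison} shows that this never outweighs averaging with fresh inputs.

The discrepancy is not a cost of a single node, and loads in a general schedule can be strongly dependent. The next theorem shows that the distribution of $Z_t$ governs the discrepancy nonetheless. For an integer $\Delta\ge1$, let
\[
p_\Delta(t):=\min\big\{\Pro{Z_t\notin[a,a+\Delta]}\ :\ a\in\Z,\ a\le\mu\le a+\Delta\big\}.
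\]

\begin{thm}\label{thm:general}
Let $D$ be light-tailed and $\Delta\ge1$. There is a constant $C=C(D,\Delta)$ such that for every schedule on $n\ge2$ nodes and every $t\ge1$ with $p_\Delta(t)>0$,
\[
\Pro{\disc(x^{(t)})\le\Delta}\le\frac{C\cdot t^{3\Delta+4}\cdot\log^2(nt)}{n\cdot p_\Delta(t)}.
\]
For dimension exchange and $t\le\log_2n$, we have $\Pro{\disc(x^{(t)})>\Delta}\le n\cdot p_\Delta(t)$.
\end{thm}

To use this we need the tails of $Z_t$. Each additional token above the mean costs one more power of $t$ in the exponent. Write $\theta:=\mu-\lfloor\mu\rfloor$.

\begin{thm}\label{thm:tails}
Let $D$ be light-tailed, and fix an integer $k\ge0$ with $\Pro{Z_0>\mu+k}>0$. As $t\to\infty$,
\[
-\log\Pro{Z_t>\mu+k}=(1+o(1))\cdot\frac{t^k}{k!}\cdot
\begin{cases}\log(1/\theta)&\text{if }\theta>0,\\ \log t&\text{if }\theta=0.\end{cases}
\]
If $\Pro{Z_0<\mu-k}>0$, the same holds for $\Pro{Z_t<\mu-k}$ with $\lceil\mu\rceil-\mu$ in place of $\theta$.
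\end{thm}

Together with an analysis of dimension exchange beyond its first period, these theorems give the optimal balancing time.

\begin{thm}\label{thm:time}
Fix a light-tailed $D$ and an integer $\Delta$. If $\mu\notin\Z$, let $\Delta\ge1$ and $k:=\lceil\Delta/2\rceil$. If $\mu\in\Z$, let $\Delta\ge2$ and $k:=\lfloor\Delta/2\rfloor$. Assume that $D$ takes values above $\mu+k$ and values below $\mu-k$. Then $T:=\min\{t:n\cdot p_\Delta(t)\le1/\log n\}$ satisfies
\[
T=(1+o(1))\cdot
\begin{cases}
\big(k!\cdot\log n\,/\log\frac1{\max\{\theta,1-\theta\}}\big)^{1/k}&\text{if $\mu\notin\Z$ and $\Delta$ is odd},\\[4pt]
\big(k!\cdot\log n\,/\log\frac1{\min\{\theta,1-\theta\}}\big)^{1/k}&\text{if $\mu\notin\Z$ and $\Delta$ is even},\\[4pt]
\big(k\cdot k!\cdot\log n\,/\log\log n\big)^{1/k}&\text{if $\mu\in\Z$}.
\end{cases}
\]
For every fixed $\varepsilon\in(0,1)$ the following hold as $n\to\infty$.
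\begin{enumerate}
\item[(i)] For every schedule, the discrepancy after $\lfloor(1-\varepsilon)T\rfloor$ steps exceeds $\Delta$ with probability $1-o(1)$. The error term is uniform over schedules.
\item[(ii)] For dimension exchange, with $n$ a power of two, the discrepancy after $\lceil(1+\varepsilon)T\rceil$ steps is at most $\Delta$ with probability $1-o(1)$.
\item[(iii)] If $k\ge2$, then (i) holds after $T-2$ steps and (ii) holds after $T$ steps.
\end{enumerate}
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
$\Delta$&$\mu\notin\Z$&$\mu\in\Z$\\\hline
1&$\log n$&at least $n^{\Omega(1)}$\\
2&$\log n$&$\log n/\log\log n$\\
3&$(\log n)^{1/2}$&$\log n/\log\log n$\\
4&$(\log n)^{1/2}$&$(\log n/\log\log n)^{1/2}$\\
5&$(\log n)^{1/3}$&$(\log n/\log\log n)^{1/2}$\\\hline
\end{tabular}
\caption{Order of the optimal number of matchings under the assumptions of Theorem~\ref{thm:time}. The top right entry is derived in Section~\ref{sec:discussion}.}
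\end{table}

The proof of Theorem~\ref{thm:comparison} uses directional convexity, a standard notion in the theory of stochastic orders \cite{SS07}. The closest use of such orders that we know is by Bahl, Barnet, Johnson and Junge \cite{BBJJ22}, who show that more variable initial conditions increase occupation times in an annihilating particle system. They compare inputs on one graph, whereas we compare schedules for one input distribution. Sections~\ref{sec:comparison}--\ref{sec:time} contain the proofs, and Section~\ref{sec:discussion} discusses consequences and assumptions.

\section{Notation and Background}

The node set is $V$, with $|V|=n$. We write $\log$ for the natural logarithm, $a_+:=\max\{a,0\}$ and $a_-:=(-a)_+$. Time is counted in single matchings. Implicit constants may depend on $D$, $k$, $\Delta$ and $\varepsilon$, but not on the schedule.

\textbf{The Process.}
Each matched edge $\{u,v\}$, $u<v$, has an independent fair bit $B$ in each step. If its endpoints hold $s$ tokens together, then $u$ receives $\lfloor(s+B)/2\rfloor$ tokens and $v$ receives the rest. Unmatched nodes keep their load. The maximum load never increases and the minimum load never decreases. If all bits are fixed, one additional token at some time results in exactly one additional token at every later time. In particular, the process is monotone in its input.

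\textbf{Dimension Exchange.}
Here $V=\{0,1\}^d$ with $d=\log_2n$, and step $t$ matches nodes that differ only in coordinate $((t-1)\bmod d)+1$. For $t\le d$, the load $x_u^{(t)}$ depends only on the inputs and bits in the subcube through $u$ spanned by the first $t$ coordinates. For $t<d$, partners in step $t+1$ lie in disjoint such subcubes. By induction, $x_u^{(t)}$ is distributed as $Z_t$ for $t\le d$. This proves the equality case of Theorem~\ref{thm:comparison} and, with a union bound, the last statement of Theorem~\ref{thm:general}.

\textbf{A Representation without Coins.}
Let $f(a,b)$ be $(a+b)/2$ rounded in the direction of $a$. Since $\lceil s/2\rceil=\lfloor(s+1)/2\rfloor$ for $s\in\Z$, the function $f$ is non-decreasing in both arguments.

\begin{lem}\label{lem:f}
Let $X,X'$ be i.i.d.\ loads and let $(Y,Y')$ be the result of balancing them. Then $(Y,Y')$ has the same distribution as $(f(X,X'),f(X',X))$.
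\end{lem}

\begin{proof}
Both pairs consist of $\lfloor(X+X')/2\rfloor$ and $\lceil(X+X')/2\rceil$ in some order, and both are exchangeable. The law of an exchangeable pair is determined by the law of the unordered pair.
\end{proof}

\textbf{Normalization.}
For integers $k$ put
\[
q_k(t):=\Pro{Z_t>\mu+k},\qquad\bar q_k(t):=\Pro{Z_t<\mu-k}.
\]
In distribution, the process commutes with adding an integer to all loads and with negating all loads. So each statement about $q_k$ and the maximum load has a \emph{mirror image} about $\bar q_k$ and the minimum load. From Section~\ref{sec:tails} on, we shift the loads so that $\mu=\theta\in[0,1)$. Then $q_k(t)=\Pro{Z_t>k}$.

\section{Proof of the Comparison Theorem (Theorem~\ref{thm:comparison})}\label{sec:comparison}

An induction on the marginals alone does not work, since partners may be dependent. We compare the whole load vector with an i.i.d.\ vector instead. For $F:\Z^V\to\mathbb{R}$, let $\nabla_uF(x)$ be the increase of $F$ when $x_u$ is raised by one.

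\begin{defi}
The function $F$ is \emph{directionally convex} if $\nabla_u\nabla_vF\ge0$ for all $u,v\in V$, including $u=v$.
\end{defi}

\begin{lem}\label{lem:preserve}
Let $F$ be directionally convex, and let $x'$ be obtained from $x$ by balancing an edge $\{u,v\}$. Then $x\mapsto\Ex{F(x')}$ is directionally convex.
\end{lem}

\begin{proof}
We have $\Ex{F(x')}=G(x_u+x_v)$, where
\[
G(2a)=F(a,a),\qquad G(2a+1)=\tfrac12F(a+1,a)+\tfrac12F(a,a+1),
\]
and the coordinates other than $u$ and $v$ are suppressed. Second differences within the suppressed coordinates are averages of second differences of $F$, so they are non-negative. Next,
\begin{align*}
G(2a+1)-G(2a)&=\tfrac12\nabla_uF(a,a)+\tfrac12\nabla_vF(a,a),\\
G(2a+2)-G(2a+1)&=\tfrac12\nabla_uF(a,a+1)+\tfrac12\nabla_vF(a+1,a),
\end{align*}
and both expressions are non-decreasing in every suppressed coordinate. It remains to check that $G$ is convex in its displayed argument. Indeed,
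\begin{align*}
G(2a+2)-2G(2a+1)+G(2a)&=\nabla_u\nabla_vF(a,a)\ge0,\\
G(2a+1)-2G(2a)+G(2a-1)&=\tfrac12\nabla_u^2F(a-1,a)+\tfrac12\nabla_v^2F(a,a-1)\ge0.\qedhere
\end{align*}
\end{proof}

The next lemma shows that the two outputs of an edge with i.i.d.\ inputs are positively dependent, in spite of their opposite rounding errors.

\begin{lem}\label{lem:pair}
Let $X,X'$ be i.i.d.\ with finite support, let $(Y,Y')$ be the result of balancing them, and let $Y''$ be an independent copy of $Y$.
\begin{enumerate}
\item[(i)] If $H:\Z^2\to\mathbb{R}$ satisfies $\nabla_1\nabla_2H\ge0$, then $\Ex{H(Y,Y')}\ge\Ex{H(Y,Y'')}$.
\item[(ii)] If $\varphi:\Z\to\mathbb{R}$ is convex, then $\Ex{\varphi(X)}\ge\Ex{\varphi(Y)}$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:f} and Harris's inequality (Theorem~\ref{thm:harris}), for all $i,j$,
\[
\Pro{Y>i,\,Y'>j}\ge\Pro{Y>i}\cdot\Pro{Y'>j}=\Pro{Y>i,\,Y''>j}.
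\]
The passage from here to (i) is classical \cite{T80}. If $b$ is the minimum of the support, then for $y,y'\ge b$,
\[
H(y,y')=H(y,b)+H(b,y')-H(b,b)+\sum_{i,j\ge b}\nabla_1\nabla_2H(i,j)\cdot\ind\{y>i,\ y'>j\},
\]
and taking expectations gives (i). For (ii), the outputs lie between the inputs and have the same sum. Hence $\varphi(Y)+\varphi(Y')\le\varphi(X)+\varphi(X')$.
\end{proof}

Section~\ref{sec:general} needs the comparison for a slightly perturbed process, so we prove it in that form. Let $K\ge1$ be an integer and $\lambda\in[0,1]$. In the \emph{$(K,\lambda)$-process} $\tilde x^{(t)}$, each input is first moved to the nearest point of $[-K,K]$. Then, at time $0$ and after each step, every node is independently \emph{reset} to load $-K$ with probability $\lambda$. The vector $\tilde x^{(t)}$ is recorded after the resets of time $t$. Define $\tilde Z_t$ likewise: truncate $Z_0$, and apply a reset with probability $\lambda$ at time $0$ and after each use of \eqref{eq:Z}. Let $\mathbf Z_t\in\Z^V$ consist of independent copies of $\tilde Z_t$.

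\begin{proposition}\label{pro:dcx}
For every schedule, step $t$ and directionally convex $F$, we have $\Ex{F(\tilde x^{(t)})}\ge\Ex{F(\mathbf Z_t)}$.
\end{proposition}

\begin{proof}
For $t=0$ the two vectors have the same law. Suppose that the claim holds at time $t$ for all directionally convex functions. Let $F_1(x)$ be the expectation of $F$ after the resets are applied to $x$. It is a mixture of functions obtained from $F$ by fixing some coordinates, so it is directionally convex. Let $F_2(x)$ be the expectation of $F_1$ after matching number $t+1$ is applied to $x$. By Lemma~\ref{lem:preserve}, used once per edge, $F_2$ is directionally convex. Therefore
\[
\Ex{F(\tilde x^{(t+1)})}=\Ex{F_2(\tilde x^{(t)})}\ge\Ex{F_2(\mathbf Z_t)}=\Ex{F_1(\mathbf Y)},
\]
where $\mathbf Y$ is the result of applying the matching to $\mathbf Z_t$.

The vector $\mathbf Y$ splits into independent blocks, one for each edge and one for each unmatched node. Let $\nu$ be the law of one output of an edge whose inputs are independent copies of $\tilde Z_t$. One block at a time, replace the entries by independent samples from $\nu$. Conditioning on the other blocks, Lemma~\ref{lem:pair}(i) for edges and Lemma~\ref{lem:pair}(ii) for unmatched nodes show that no replacement increases the expectation of $F_1$. At the end all entries are i.i.d.\ with law $\nu$, and the expectation equals $\Ex{F(\mathbf Z_{t+1})}$.
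\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Apply Proposition~\ref{pro:dcx} with $\lambda=0$ and $F(x)=(x_u-c)_+$, and let $K\to\infty$. All loads are bounded in absolute value by a maximum of finitely many integrable variables. Dominated convergence thus gives $\mathbb{E}[(x_u^{(t)}-c)_+]\ge\Ex{(Z_t-c)_+}$ for every real $c$. Both $x_u^{(t)}$ and $Z_t$ have mean $\mu$, so Theorem~\ref{thm:cx} completes the proof.
\end{proof}

\section{Proof of the Tail Bounds (Theorem~\ref{thm:tails})}\label{sec:tails}

From now on $D$ is light-tailed. The idea is that a load above $k$ typically survives by meeting a load above $k-1$ in every step, so that $q_k(t+1)\approx q_k(t)\,q_{k-1}(t)$. We must show that tokens coming down from higher levels do not change this. Let
\[
m_k(t):=\Ex{(Z_t-k)_+}=\sum_{j\ge k}q_j(t).
\]
Since $\lfloor s/2\rfloor_++\lceil s/2\rceil_+=s_+$ for $s\in\Z$,
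\begin{equation}\label{eq:m}
m_k(t+1)=\tfrac12\cdot\Ex{(Z_t+Z_t'-2k)_+}\le m_k(t).
\end{equation}

\begin{lem}\label{lem:step}
For all $k$ and $t$,
\begin{gather}
q_k(t)\,q_{k-1}(t)\le q_k(t+1)\le q_k(t)\,q_{k-1}(t)+2q_{k+1}(t),\label{eq:q}\\
m_k(t+1)\le q_{k-1}(t)\,m_k(t)+m_{k+1}(t).\label{eq:mrec}
\end{gather}
\end{lem}

\begin{proof}
We have $f(k+1,k)=k+1$ and $f(k,k+1)=f(k+1,k-1)=k$. By monotonicity, the condition that $a>k$ and $b>k-1$ implies $f(a,b)>k$, and it is also necessary if $a,b\le k+1$. With Lemma~\ref{lem:f} this gives \eqref{eq:q}.

For \eqref{eq:mrec}, put $g(a,b):=a_+\cdot\ind\{b\ge0\}+(a-1)_+$. All integers $a,b$ satisfy $(a+b)_+\le g(a,b)+g(b,a)$. Insert $a=Z_t-k$ and $b=Z_t'-k$ into \eqref{eq:m}.
\end{proof}

In particular $q_k(t+1)\ge q_k(t)^2$. Together with \eqref{eq:m}, this shows that $q_k$ is either always positive or always zero. The next lemma turns a bound on one level into a bound on all higher levels.

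\begin{lem}\label{lem:unroll}
Fix $k\ge1$. Suppose that $q_{k-1}(s)\le e^{-a(s)}$ for all large $s$, where $a$ is non-negative, non-decreasing and bounded by a polynomial. Then, with $r:=\lceil\sqrt t\,\rceil$ and $t\to\infty$,
\[
m_k(t)\le\exp\Big(-\sum_{s=r}^{t-r-1}a(s)+O(\sqrt t\log t)\Big).
\]
\end{lem}

\begin{proof}
We first bound the very high levels. Each step of \eqref{eq:Z} adds at most $1/2$ by rounding, so $Z_r\le A+r/2$, where $A$ is the average of $N=2^r$ independent inputs. As $\mu<1$, there is $\gamma>0$ with $\Ex{e^{\gamma(Z_0-1)}}<1$. Hence for large $r$,
\begin{equation}\label{eq:high}
m_r(r)\le\Ex{(A-1)_+}\le\frac{\Ex{e^{\gamma N(A-1)}}}{\gamma N}\le\exp(-\Omega(2^r)).
\end{equation}
For large $t$, \eqref{eq:mrec} gives $m_i(s+1)\le e^{-a(s)}m_i(s)+m_{i+1}(s)$ for all $i\ge k$ and $s\ge r$. Iterating over $S:=\{r,\dots,t-1\}$,
\[
m_k(t)\le\sum_{J\subseteq S}m_{k+|J|}(r)\prod_{s\in S\setminus J}e^{-a(s)}.
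\]
There are at most $t^r$ sets with $|J|<r$. Since $a$ is non-negative and non-decreasing, each contributes at most $m_0(0)\exp(-\sum_{s=r}^{t-r-1}a(s))$. By \eqref{eq:high}, the other sets contribute at most $2^t\exp(-\Omega(2^r))$ in total. This is negligible because $a$ is polynomially bounded.
\end{proof}

\begin{lem}\label{lem:base}
If $\theta>0$, then $q_0(t)\to\theta$. If $\theta=0$, then $t\cdot q_0(t)\to1$.
\end{lem}

\begin{proof}
Let $\Gamma_t:=Z_t-Z_t'$. Comparing the sums of squares before and after balancing gives
\[
\Ex{Z_t^2}-\Ex{Z_{t+1}^2}=\tfrac14\Ex{\Gamma_t^2-\ind\{\Gamma_t\text{ odd}\}}\ge\tfrac14\Ex{(\Gamma_t-1)_+}.
\]
The left side is summable, so $\Ex{(\Gamma_t-1)_+}\to0$. By Jensen's inequality applied to $Z_t'$,
\[
\Ex{(\Gamma_t-1)_+}\ge\Ex{(Z_t-\theta-1)_+}\ge(1-\theta)\,m_1(t).
\]
Thus $m_1(t)\to0$.

\textbf{Case 1: $\theta>0$.} The same argument for $1-Z_t$, whose mean is $1-\theta$, gives $\Ex{(Z_t)_-}\to0$. The claim follows from $\theta=q_0(t)+m_1(t)-\Ex{(Z_t)_-}$.

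\textbf{Case 2: $\theta=0$.} Let $\bar m_1(t):=\Ex{(-Z_t-1)_+}$, which also tends to zero, and
\[
\rho_t:=\Ex{(Z_t)_+}=q_0(t)+m_1(t)=\bar q_0(t)+\bar m_1(t).
\]
We have $\rho_t>0$, since $D$ is not a point mass. Moreover $q_0(t)\bar q_0(t)\le\Pro{\Gamma_t\ge2}\to0$, and so $\rho_t\to0$. Lemma~\ref{lem:unroll} with $a\equiv2$ and its mirror image now give $m_1(t),\bar m_1(t)\le e^{-t}$ for large $t$.

From \eqref{eq:m} and the identity $(a+b)_+=a_++b_+-\min\{a_+,b_-\}-\min\{b_+,a_-\}$ we obtain $\rho_t-\rho_{t+1}=\sum_{j\ge0}q_j(t)\bar q_j(t)$. Therefore
\[
q_0(t)\,\bar q_0(t)\le\rho_t-\rho_{t+1}\le\rho_t^2.
\]
The upper bound yields $1/\rho_{t+1}-1/\rho_t\le1+o(1)$, so $\rho_t=\Omega(1/t)$. It follows that $q_0(t)$ and $\bar q_0(t)$ are both $(1-o(1))\rho_t$. The two bounds together then give $1/\rho_{t+1}-1/\rho_t\to1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
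Let $L(t):=\log(1/\theta)$ if $\theta>0$, and $L(t):=\log t$ otherwise. We use induction on $k$, starting from Lemma~\ref{lem:base}. For $k\ge1$, the lower bound in \eqref{eq:q} gives
\[
-\log q_k(t)\le-\log q_k(0)-\sum_{s<t}\log q_{k-1}(s)=(1+o(1))\cdot L(t)\,t^k/k!.
\]
Conversely, fix $\eta\in(0,1)$ and apply Lemma~\ref{lem:unroll} with $a(s)=(1-\eta)L(s)s^{k-1}/(k-1)!$. Since $q_k\le m_k$, we get $-\log q_k(t)\ge(1-\eta-o(1))L(t)t^k/k!$. Now let $\eta\to0$. The lower tail is the mirror image.
\end{proof}

We record one consequence. Fix $j\ge1$. By Theorem~\ref{thm:tails}, $q_{j+1}(t)\le q_j(t)^3$ for all large $t$; this is trivial if $q_{j+1}\equiv0$. Hence \eqref{eq:q} provides a constant $C_j$ with
\begin{equation}\label{eq:ratio}
q_j(t+1)\le q_j(t)\,q_{j-1}(t)\cdot\big(1+C_j\,q_j(t)\big)\qquad\text{for all }t\ge0.
\end{equation}

\section{Proof of the General Lower Bound (Theorem~\ref{thm:general})}\label{sec:general}

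By Theorem~\ref{thm:comparison}, the expected number of tokens above level $k$ is at least $n\,q_k(t)$. We must exclude that this expectation comes from a rare event. The plan is to show that, if it did, a very small reset probability would destroy it (Lemma~\ref{lem:variance}). On the other hand, such resets hardly affect the tails of $Z_t$ (Lemma~\ref{lem:stable}), and Proposition~\ref{pro:dcx} still applies.

Fix a schedule, $k\ge0$, $t\ge1$ and $K\ge1$. In the $(K,\lambda)$-process, let
\[
N:=\sum_{u\in V}(\tilde x_u^{(t)}-k)_+,\qquad h(\lambda):=\Ex{N}.
\]

\begin{lem}\label{lem:variance}
Let $p$ be the probability that $N=0$ in the $(K,0)$-process. Then $p\le4K/(\lambda_0\,h(\lambda_0))$ for every $\lambda_0\in(0,1)$ with $h(\lambda_0)>0$.
\end{lem}

\begin{proof}
The variable $N$ is a function of the independent inputs, rounding bits and reset decisions. An additional token at any moment either disappears in a reset or remains a single additional token, so it raises $N$ by $0$ or $1$. For $u\in V$ and $0\le s\le t$, let $I_{u,s}$ be the value of $N$ without a reset of $u$ at time $s$ minus its value with that reset, all other variables being unchanged. All loads lie in $[-K,K]$, so $0\le I_{u,s}\le2K$. The expectation of $N$ is multilinear in the individual reset probabilities, and hence
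\[
-h'(\lambda)=\sum_{u,s}\Ex{I_{u,s}}
\]
(the Margulis--Russo formula). We apply the Efron--Stein inequality (Theorem~\ref{thm:es}). For each underlying variable we need an approximation $N^*$ of $N$ that does not depend on it.
\begin{itemize}
\item For the reset decision at $(u,s)$, force the reset. Then $|N-N^*|\le I_{u,s}$.
\item For the input of $u$, force the reset at $(u,0)$. Then $|N-N^*|\le I_{u,0}$.
\item For the bit of edge $\{u,v\}$ in step $s$, delete the odd token of this edge, if there is one. Deleting it lowers $N$ by no more than resetting the node that received it. So $|N-N^*|\le\max\{I_{u,s},I_{v,s}\}$.
\end{itemize}
Each pair $(u,s)$ appears at most twice, so $\Var(N)\le2\sum_{u,s}\Ex{I_{u,s}^2}\le-4K\,h'(\lambda)$.

Resets only lower loads. Thus $\Pro{N=0}\ge p$ for every $\lambda$, and $\Var(N)\ge p\,h(\lambda)^2$. On $[0,\lambda_0]$, where $h$ is positive, we conclude that $(1/h)'\ge p/(4K)$. Integrating gives $1/h(\lambda_0)\ge p\lambda_0/(4K)$.
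\end{proof}

\begin{lem}\label{lem:stable}
Suppose that $q_k(0)>0$. There is a constant $c\in(0,1)$, depending only on $D$ and $k$, such that if
\[
\Ex{(|Z_0|-K)_+}+2K\lambda(t+1)\le\delta:=c\cdot t^{-3(k+1)},
\]
then $\mathbb{P}[\tilde Z_t>k]\ge q_k(t)/2$.
\end{lem}

\begin{proof}
Run the recursions for $Z_s$ and $\tilde Z_s$ with the same inputs and bits. For integers $a,b$, the mean of $|\lfloor(a+B)/2\rfloor-\lfloor(b+B)/2\rfloor|$ is $|a-b|/2$. So balancing does not increase $\mathbb{E}|Z_s-\tilde Z_s|$, while a round of resets adds at most $2K\lambda$. Hence $\mathbb{P}[Z_s\ne\tilde Z_s]\le\delta$ for $s\le t$.

For $0\le j\le k$ and $s\le t$, let $\tilde q_j(s):=\mathbb{P}[\tilde Z_s>j]$, and consider the relative loss
\[
\eta_j(s):=\big(1-\tilde q_j(s)/q_j(s)\big)_+\le\delta/q_j(s).
\]
We have $\eta_j(0)=O(\delta)$, and $\eta_0(s)=O(t\delta)$ by Lemma~\ref{lem:base}. We claim that for $j\ge1$ and $s<t$,
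\begin{equation}\label{eq:loss}
\eta_j(s+1)\le\eta_j(s)+\eta_{j-1}(s)+O(\delta^{1/3}).
\end{equation}
If $q_j(s)\ge\delta^{1/3}$, then $q_j(s+1)\ge\delta^{2/3}$, and so $\eta_j(s+1)\le\delta^{1/3}$. Otherwise we use the lower bound in \eqref{eq:q}, whose proof applies to any distribution. It gives $\tilde q_j(s+1)\ge(1-\lambda)\tilde q_j(s)\tilde q_{j-1}(s)$, and so by \eqref{eq:ratio},
\[
\frac{\tilde q_j(s+1)}{q_j(s+1)}\ge\frac{(1-\lambda)(1-\eta_j(s))(1-\eta_{j-1}(s))}{1+C_j\,\delta^{1/3}}.
\]
As $\lambda\le\delta$, this proves \eqref{eq:loss}. Induction on $j$ now gives $\max_{s\le t}\eta_j(s)=O(t^{j+1}\delta^{1/3})$, with constants independent of $c$. For small $c$ we obtain $\eta_k(t)\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $0\le k\le\Delta$ with $q_k(0)>0$, and take $\delta$ from Lemma~\ref{lem:stable}. Since $D$ is light-tailed, some $K=O(\log(nt))$ satisfies $\Pro{|Z_0|>K}\le n^{-2}$ and $\Ex{(|Z_0|-K)_+}\le\delta/2$. Put $\lambda_0:=\delta/(4K(t+1))$. Proposition~\ref{pro:dcx} and Lemma~\ref{lem:stable} give $h(\lambda_0)\ge n\,q_k(t)/2$. The original process agrees with the $(K,0)$-process with probability at least $1-1/n$. So by Lemma~\ref{lem:variance},
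\begin{equation}\label{eq:max}
\Pro{\max_ux_u^{(t)}\le k}\le\frac1n+\frac{32K^2(t+1)}{\delta\,n\,q_k(t)}=O\left(\frac{t^{3k+4}\log^2(nt)}{n\,q_k(t)}\right).
\end{equation}

If $\disc(x^{(t)})\le\Delta$, then all loads lie in $[a,a+\Delta]$ for some $a\in\Z$. If this interval does not contain $\mu$, the average of the inputs differs from $\mu$ by at least a positive constant. By Chebyshev's inequality, that event has probability $O(1/n)$. There are at most $\Delta+1$ intervals that contain $\mu$. For each of them, $Z_t$ falls outside on one of the two sides with probability at least $p_\Delta(t)/2$. Apply \eqref{eq:max} or its mirror image to that side, and sum over the intervals.
\end{proof}

\section{Proof of the Optimal Balancing Times (Theorem~\ref{thm:time})}\label{sec:time}

\subsection{Dimension Exchange beyond the First Period}

If $\mu\notin\Z$ and $\Delta\le2$, the time $T$ may exceed $\log_2n$, and then the loads need no longer follow \eqref{eq:Z}. We treat this case directly.

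\begin{proposition}\label{pro:long}
Let $\theta>0$ and $\varepsilon>0$. After $t=\lceil(1+\varepsilon)\log n/\log(1/\theta)\rceil$ steps of dimension exchange, the maximum load is at most $\lceil\mu\rceil$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Recall that $\mu=\theta$, so $\lceil\mu\rceil=1$. Choose constants $\theta<\alpha<\beta<1$ with $(1+\varepsilon)\log(1/\beta)>\log(1/\theta)$. Let $d=\log_2n$ and $\ell:=\lceil d^{2/3}\rceil$. By Theorem~\ref{thm:tails}, $n\,q_2(\ell)=o(1)$, so with probability $1-o(1)$ no load exceeds $2$ at time $\ell$. On this event, the process is dominated from then on by the process $y$ that starts from $y_u^{(\ell)}:=\min\{(x_u^{(\ell)})_+,2\}$ and uses the same bits. It suffices to show that no node has load $2$ in $y^{(t)}$.

Divide the time after step $\ell$ into \emph{windows} of $d$ steps. Only $O(1)$ windows start before time $t$, and each uses all coordinates in the same order. A \emph{block} is a subcube spanned by the first $\ell$ coordinates of this order. Call a load vector \emph{good} if every block has average load at most $\beta$.

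\textbf{All windows start with a good vector.}
For large $n$ we have $2\ell\le d$, so the loads $y_u^{(\ell)}$ in a block are independent. Their mean is $q_0(\ell)+q_1(\ell)=\theta+o(1)$. By Hoeffding's inequality, all blocks have average at most $\alpha$ with probability $1-n\exp(-\Omega(2^\ell))=1-o(1)$. Condition on such a vector $y^{(\ell)}$. The total load is then at most $\alpha n$ at all later times.

For the later windows we use a form of the negative correlation between tokens found in \cite{SS12}. Give each node $u$ a weight $w_u>0$. If an edge $\{u,v\}$ holds $s\ge0$ tokens, then after balancing,
\[
\Ex{w_u^{y_u}w_v^{y_v}}=(w_uw_v)^{\lfloor s/2\rfloor}\Big(\frac{w_u+w_v}2\Big)^{s\bmod2}\le\Big(\frac{w_u+w_v}2\Big)^s.
\]
So we can bound $\mathbb{E}[\prod_uw_u^{y_u}]$ by going back one step and averaging the weights along the matching. Going back a whole window makes all weights equal. Take weight $1+\gamma$ on a block $S$, where $\gamma>0$, and weight $1$ elsewhere. The total load $y(S)$ of the block at the end of any window then satisfies
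\[
\Ex{(1+\gamma)^{y(S)}}\le(1+\gamma|S|/n)^{\alpha n}\le e^{\gamma\alpha|S|}.
\]
Fix $\gamma$ so small that $\beta\log(1+\gamma)>\gamma\alpha$. Markov's inequality gives $\Pro{y(S)>\beta|S|}\le\exp(-\Omega(2^\ell))$. Hence the event $\mathcal G$ that all windows starting before time $t$ start with a good vector has probability $1-o(1)$.

\textbf{Decay within a window.}
Condition on the history up to the start of a window, and suppose that the vector is good. Let $N_j$ be the number of nodes with load $2$ after $j$ steps of the window. An edge with loads $y_u,y_v\in\{0,1,2\}$ produces exactly
\[
\ind\{y_u=2,\ y_v\ge1\}+\ind\{y_v=2,\ y_u\ge1\}
\]
such nodes, so $N_{j+1}\le N_j$. Now let $\ell\le j<d$. Partners in step $j+1$ lie in disjoint $j$-dimensional subcubes, so their loads are conditionally independent. The conditional mean of each load is the average of its subcube at the start of the window. This subcube is a union of blocks, so $\Pro{y_v\ge1}\le\beta$ for every $v$. It follows that $\Ex{N_{j+1}}\le\beta\cdot\Ex{N_j}$.

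Multiplying over the windows, we obtain
\[
\Ex{\ind_{\mathcal G}\cdot\#\{u:y_u^{(t)}=2\}}\le n\cdot\beta^{\,t-O(\ell)}=o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

\begin{proof}
The intervals in the definition of $p_\Delta$ have the form $[\lceil\mu\rceil-j,\lfloor\mu\rfloor+i]$. Therefore
\[
p_\Delta(t)=\min_{i,j}\big(q_i(t)+\bar q_j(t)\big),
\]
where $i,j\ge1$ and $i+j=\Delta+1$ if $\mu\notin\Z$, and $i,j\ge0$ and $i+j=\Delta$ if $\mu\in\Z$. In both cases $i+j\in\{2k,2k+1\}$. By assumption, $q_i$ and $\bar q_i$ are positive for $i\le k$. Theorem~\ref{thm:tails} thus shows that for large $t$ the minimum is attained with $i,j\ge k$, that is, at $(k,k)$ or at one of $(k,k+1)$ and $(k+1,k)$. It also gives
\[
-\log p_\Delta(t)=(1+o(1))\cdot\frac{t^k}{k!}\cdot
\begin{cases}
\log(1/\max\{\theta,1-\theta\})&\text{if $\mu\notin\Z$ and $\Delta$ is odd},\\
\log(1/\min\{\theta,1-\theta\})&\text{if $\mu\notin\Z$ and $\Delta$ is even},\\
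\log t&\text{if $\mu\in\Z$}.
\end{cases}
\]
The formula for $T$ follows.

(i) For $t=\lfloor(1-\varepsilon)T\rfloor$ we have $n\,p_\Delta(t)=n^{\Omega(1)}$ and $t=O(\log n)$. Apply Theorem~\ref{thm:general}.

(ii) If $k\ge2$ or $\mu\in\Z$, then $T=o(\log n)$. By the last statement of Theorem~\ref{thm:general}, the discrepancy is at most $\Delta$ already after $T$ steps, with probability at least $1-1/\log n$.

Now let $k=1$ and $\mu\notin\Z$. For $\Delta=1$, use Proposition~\ref{pro:long} and its mirror image, with $\varepsilon/2$ in place of $\varepsilon$. For $\Delta=2$ we may assume $\theta\le1/2$ by symmetry. Proposition~\ref{pro:long} then bounds the maximum by $\lceil\mu\rceil$ in the required time. By Theorem~\ref{thm:tails} and a union bound, the minimum is at least $\lceil\mu\rceil-2$ after $O(\sqrt{\log n})$ steps, with probability $1-o(1)$.

(iii) The claim for dimension exchange was shown in (ii). For fixed $i\ge2$, we have $q_{i-1}(t)\le q_1(t)\le e^{-\Omega(t)}$, so \eqref{eq:ratio} gives $q_i(t+1)\le e^{-\Omega(t)}q_i(t)$ for large $t$. The same holds for $\bar q_j$ with $j\ge2$. Using the pair $(i,j)$ that attains the minimum at time $t$, we get $p_\Delta(t+1)\le e^{-\Omega(t)}p_\Delta(t)$. By the minimality of $T$,
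\[
n\,p_\Delta(T-2)\ge e^{\Omega(T)}\cdot n\,p_\Delta(T-1)\ge e^{\Omega(T)}/\log n.
\]
Since $T=(\log n)^{1/k-o(1)}$, this exceeds every power of $\log n$, and Theorem~\ref{thm:general} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

\textbf{Plateaus.}
Run dimension exchange for $\lceil(\log n)^a\rceil$ steps, where $1/(k+1)<a<1/k$ and $k\ge1$. Suppose that $D$ is light-tailed and takes values above $\mu+k+1$ and below $\mu-k-1$. By Theorem~\ref{thm:time}, with probability $1-o(1)$ the discrepancy is exactly $2k+1$ if $\mu\notin\Z$, and exactly $2k+2$ if $\mu\in\Z$. The lightly loaded hypercube experiment in \cite{CS17} has an integer mean. Its plotted curve rests at $4$ and then at $2$, which fits this pattern.

\textbf{Perfect Balance with an Integer Mean.}
If $D$ is light-tailed and $\mu\in\Z$, then Lemma~\ref{lem:base} gives $p_1(t)\ge\min\{q_0(t),\bar q_0(t)\}=\Omega(1/t)$. By Theorem~\ref{thm:general}, every schedule has discrepancy at least $2$ after $\lfloor n^{1/9}\rfloor$ steps, with probability $1-o(1)$. We have not optimized the exponent.

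\textbf{Random versus Designed Rounding.}
The lower bounds are caused by the coins. For $w$ a power of two, the bitonic counting network \cite{AHS94} reduces every non-negative input on $w$ nodes to discrepancy at most $1$. It uses $O(\log^2w)$ matchings with prescribed rounding directions. Let $n$ be a power of two, and run this network on disjoint groups of $w=\Theta(\log n)$ nodes, with a large enough constant. For a light-tailed non-negative $D$ with $\mu\notin\Z$, a Chernoff bound puts all group averages in $[\lfloor\mu\rfloor,\lceil\mu\rceil]$ with probability $1-o(1)$. This gives discrepancy at most $1$ in $O((\log\log n)^2)$ steps. Under the assumptions of Theorem~\ref{thm:time}, every schedule with randomized rounding needs $\Omega(\log n)$ steps for the same task.

\textbf{Scope.}
By conditioning, all our lower bounds extend to random schedules that are independent of the inputs and coins, such as the random matching model. They do not cover schedules that inspect the loads. Theorem~\ref{thm:comparison} allows $D$ to depend on $n$, but the asymptotic results keep $D$ fixed. We leave open the optimal time for a variance that grows with $n$, and for networks of a prescribed maximum degree.

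\appendix
\section{Probabilistic Tools}

\begin{thm}[{Harris's inequality, see \cite[Theorem 2.15]{BLM13}}]\label{thm:harris}
If $U$ and $W$ are bounded, coordinatewise non-decreasing functions of the same finitely many independent real random variables, then $\Ex{UW}\ge\Ex{U}\cdot\Ex{W}$.
\end{thm}

\begin{thm}[{Efron--Stein inequality, see \cite[Theorem 3.1]{BLM13}}]\label{thm:es}
Let $N,N_1,\dots,N_m$ be square-integrable functions of independent variables $X_1,\dots,X_m$, where $N_i$ does not depend on $X_i$. Then $\Var(N)\le\sum_{i=1}^m\Ex{(N-N_i)^2}$.
\end{thm}

\begin{thm}[{\cite[Section 3.A.1]{SS07}}]\label{thm:cx}
Let $X$ and $Y$ have the same finite mean. If $\Ex{(X-c)_+}\ge\Ex{(Y-c)_+}$ for all real $c$, then $\Ex{\varphi(X)}\ge\Ex{\varphi(Y)}$ for all convex $\varphi:\mathbb{R}\to\mathbb{R}$, where the value $+\infty$ is allowed.
\end{thm}

\end{document}
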